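# Fairness-Aware Rumor Mitigation: A Corrected Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu, Chang, Ke and Chen select $b$ truth seeds against a rumor under a maximin fairness constraint on $c$ groups. Their main theorem states that the algorithm FWS-RM is a $(1-1/e-\epsilon)$-approximation for their submodular bounding functions with probability $1-\delta$. That statement is false: on two families of forests the ratio tends to zero. We give a short proof of a corrected statement for a modified algorithm. Given a feasible fairness target $\tau$, it attains the same factor and confidence against the constrained optimum, and it gives every group at least $(1-1/e-\epsilon)\tau$. Seed selection is greedy if $\tau=0$ or $b\ge 8c/\epsilon^2$, and exhaustive otherwise. Unless NP = RP, no polynomial-time algorithm can meet the target exactly, or approximate it for all $b\ge c/3$. The proof consists of one induction and one union bound.**

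***Index Terms*—Rumor Mitigation, Fairness, Submodular Maximization**

## I. Introduction

A platform can answer a rumor by asking a few users to spread a correction. Fu et al. [1] measure the benefit by the user engagement that is saved, and they require each group of users to receive a share of it. Their problem, FAIR-TLRM, is not submodular, so they optimize submodular lower and upper bounding functions. Their main result [1, Thm. 3] asserts that FWS-RM approximates these bounding problems within $1-1/e-\epsilon$, with probability at least $1-\delta$.

**We do not prove that theorem as stated, because it is false.** We prove a corrected version.

**Case Study.** Suppose two seeds are available for two groups of equal size. Two candidates each save three users in both groups. A third saves $M$ users in the first group, and a fourth saves five in the second. FWS-RM attends to fairness first and spends its budget on the two balanced candidates, saving 12 users. The other pair also satisfies the constraint at the default fairness parameter of [1], and it saves $M+5$.

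**Challenges and Our Contributions.** Reward and fairness must therefore be pursued together. The known methods for doing so at ratio $1-1/e-\epsilon$ use enumeration, continuous relaxations, or randomized linear programming (§ II). We show that a greedy rule on a single potential suffices. We also simplify the sampling analysis, which needs no validation sample, no estimate of the rumor's spread, no lower bound on the optimum, and no error budget for individual rounds.

**Contributions and Roadmap.**

- We refute [1, Thm. 3] in two independent ways and show that an efficient repair must relax the fairness constraint (§ IV).
- For any feasible target $\tau$, we prove the factor $1-1/e-\epsilon$ for both reward and fairness (§ V). The greedy rule covers $\tau=0$ and $b\ge8c/\epsilon^2$. Smaller budgets use exhaustive search, which is polynomial for fixed $c$ and $\epsilon$.
- If the maximin value is positive but unknown, we compute a target from samples. This preserves the reward guarantee and costs roughly another factor $1-1/e$ in fairness (§ VI).

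As in [1], the guarantees concern the bounding functions, whose precise form is given in § III-B.

## II. Related Work

**Rumor Mitigation and Sampling.** The diffusion model and the form of the bounding functions come from Simpson et al. [2]. Reverse sampling is due to Borgs et al. [3], and FWS-RM builds on the two-sample framework of Tang et al. [4]. We instead weight the roots and stop when coverage reaches a threshold. Both ideas appear in the BCT algorithm of Nguyen et al. [5], and such stopping rules go back to Dagum et al. [6].

**Fair Submodular Maximization.** Krause et al. [7] introduced Saturate and proved maximin submodular optimization inapproximable. Our hardness proof adapts their reduction. The selection stage of FWS-RM coincides with the two-stage algorithm of Wang et al. [8]. They prove the ratio $1-e^{-b'/b}$, where $b'$ seeds remain after the fairness stage, and they note that it can vanish. Their benchmark is the unconstrained optimum. Our example shows failure against the constrained optimum as well.

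**Several Objectives.** For $m$ objectives, Chekuri et al. [9] obtain $1-1/e-\epsilon$ when $m$ is constant, using enumeration, continuous greedy and swap rounding. Udwani [10] reaches $m=o(b/\log^3 b)$. The closest result is that of Spaeh and Miyauchi [11], which requires $b\ge108\,m\epsilon^{-3}\log m$. It uses preprocessing, a linear program at each step, martingale concentration and a budget-reduction lemma. For prescribed targets, our Lemma 2 needs none of these and requires only $b\ge 8(m-1)/\epsilon^2$.

Our potential is the lower barrier of Batson, Spielman and Srivastava [12], applied to the logarithmic progress measure of the classical greedy analysis [13]. We have not seen this combination before. Badanidiyuru et al. [14] use a different barrier for one objective under matroid and knapsack constraints. Aggarwal [15] uses a potential on capped objectives derived from one common function.

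## III. Preliminaries

### A. The TCIC Model

The network $G=(V,E)$ has $n$ nodes with weights $w(v)\in[0,1]$, a nonempty rumor seed set $S_F$, and a partition into groups $C_1,\dots,C_c$. Put $C_0=V$. Truth seeds are chosen from $V\setminus S_F$, which we assume is nonempty.

A random *world* $X$ fixes the live edges, the delays and the activation windows. Both campaigns start at time 0 and travel along live edges. When windows are zero and no tie occurs, a node adopts and forwards whichever campaign arrives first. Our examples use only this case.

Let $A_X$ be the set reached by the rumor when there are no truth seeds. The initial loss of $C_j$ is
$$L_j=\mathbb E\sum_{v\in C_j\cap A_X}w(v).$$
We assume $L_j>0$, as the fairness ratio in [1] also requires.

### B. Bounding Functions

Let $\rho_X(u,v)\in[0,1]$ be the fraction of $w(v)$ credited to the single seed $u$ in world $X$. Define
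$$f_j(S)=\mathbb E\sum_{v\in C_j\cap A_X}w(v)\max_{u\in S}\rho_X(u,v),\qquad h_j(S)=\frac{f_j(S)}{L_j},\tag{1}$$
where an empty maximum is zero.

Both bounding functions of [1], taken world by world as in the proofs there, have this form.

- For the lower bound, $\rho_X(u,v)$ is the probability that $u$ alone rescues $v$.
- For the upper bound, truth delays are reduced to 1 and ties earn full credit.

The tightened bound [1, Eq. (9)] has this form if its overlap indicator is evaluated for each seed separately. We make no positive claim about a set-dependent indicator. We use nothing about $\rho$ beyond (1) and, for running times, that it can be evaluated in polynomial time.

### C. Problem Definition

**Problem 1.** *Given a budget $b\ge1$ and a target $\tau\ge0$, maximize $h_0(S)$ subject to $|S|\le b$ and $h_j(S)\ge\tau$ for $j=1,\dots,c$. Denote the optimum by $\mathrm{OPT}_\tau$.*

Let $opt=\max_{|S|\le b}\min_{j\ge1}h_j(S)$. FAIR-TLRM for a bounding function is the case $\tau=\alpha\cdot opt$, where $\alpha\in[0,1]$.

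FWS-RM [1, Alg. 2] has three stages.

1. It draws each sample by simulating the rumor, choosing a root uniformly among the nodes reached, and recording the nodes that can rescue the root. It then runs greedy maximum coverage.
2. It obtains an estimate $opt'$ from Saturate. Starting from the empty set, it adds seeds greedily for $\sum_{j\ge1}\min\{h_j,\alpha\cdot opt'\}$, using sampled values, until all groups reach that level. If the budget does not suffice, it returns Saturate's set.
3. It fills any remaining places with seeds from stage 1.

For a fixed instance and fixed $\epsilon$, its initial sample size [1, Alg. 2, Line 3] tends to infinity as $\delta\to0$.

## IV. Problem Characteristics

All examples in this section have unit delays and zero windows. No ties occur in them, and every version of the bounding functions equals the true loss reduction.

**Failure of FWS-RM.** The first example below concerns seed selection. The second concerns the sampler.

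**Theorem 1.** *Fix $0<\epsilon<1-1/e$ and $\kappa>0$. In each of the following settings, there is an instance on which FWS-RM returns less than $\kappa$ times the constrained optimum, with probability tending to 1 as $\delta\to0$:*

*(a) $b=c=2$ and $\alpha=0.8$, with all edge probabilities equal to 1;*

*(b) $b=1$ and $\alpha=0$.*

*Hence [1, Thm. 3] is false.*

*Proof.* Both instances are out-forests with unit weights, rooted at the rumor seeds. A truth seed saves exactly the nodes of its subtree that the rumor would have reached. By the strong law of large numbers, all empirical means converge as $\delta\to0$, whichever round ends the sampling.

(a) Take rumor seeds $s_1\in C_1$ and $s_2\in C_2$, and let $M\ge6$. The four children $v_1,\dots,v_4$ of $s_1$ are centers of stars. Including their centers, the stars contain
$$(3,3),\quad(3,3),\quad(M,0),\quad(0,5)$$
nodes from $(C_1,C_2)$. Give $s_2$ another $M-5$ leaves, all in $C_2$. The groups then have equal size and equal loss, so we may count users instead of fractions.

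The pair $\{v_1,v_2\}$ saves $(6,6)$ and the pair $\{v_3,v_4\}$ saves $(M,5)$. Any other choice saves at most 3 users in some group. Thus $opt$ corresponds to 6 users. The pair $\{v_3,v_4\}$ meets the target of $4.8$ and has value $M+5$.

The cascade is deterministic, so its spread is computed exactly and the sampler is unbiased. With probability tending to 1, all estimates for sets of size at most two are within $0.1$ user of the truth. Assume this holds.

Consider greedy selection at a level $0<\lambda\le5.5$. Each of $v_1,v_2$ scores at least $2\min\{2.9,\lambda\}>\lambda$. Every other node helps only one group and scores at most $\lambda$. So one of $v_1,v_2$ is chosen first, and the other can bring both groups to level $\lambda$. Saturate therefore succeeds at every level up to $5.5$, and it cannot succeed above $6.1$. Its bisection, run to an accuracy of one user or better, gives $opt'\in[4.5,6.1]$. The exact value lies in this interval too.

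Stage 2 thus works at a level in $[3.6,4.9]$. After the first seed both groups are below that level, and only the other member of $\{v_1,v_2\}$ completes both. The output is $\{v_1,v_2\}$, and the ratio is at most $12/(M+5)$.

(b) The rumor seed has an edge of probability 1 to a leaf $u$ and an edge of probability $1/4$ to a node $x$. The node $x$ has edges of probability 1 to $M$ leaves.

With probability $3/4$, the rumor reaches only its own seed and $u$. So a sample contains $u$ with probability at least $3/8$. It contains any other given candidate with probability at most $1/4$. Since $\alpha=0$, stage 2 is void, and FWS-RM returns $\{u\}$ with probability tending to 1. This saves one user, while $\{x\}$ saves $(M+1)/4$ in expectation.

In both cases, take $M$ large. □

Part (a) contradicts the last step of the proof sketch in [1], which attributes the ratio $1-1/e$ to two-stage selection. Part (b) arises because choosing a uniform root within each world gives too little weight to large cascades.

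**Hardness.** A different algorithm cannot restore exact feasibility efficiently.

**Theorem 2.** *Unless NP = RP, no randomized polynomial-time algorithm achieves either of the following with probability $2/3$, using at most $b$ seeds, on all feasible instances of Problem 1 with $\tau=1$:*

*(a) $\min_{j\ge1}h_j(S)>0$, even when $b\ge c/3$;*

*(b) $h_1(S)\ge1-1/e+\epsilon$ for a fixed $\epsilon>0$, even when $c=1$.*

*Proof.* Take a set system in which every element lies in some set. For each element $z$, create a path $s\to z'\to z$ from the rumor seed $s$. For each set, create a node with edges to its elements. All edges have probability 1. Element nodes have weight 1 and all other nodes have weight 0.

A set node saves exactly its elements, since it reaches them at time 1 and the rumor arrives at time 2. Seeding $z$ or $z'$ saves only the weight of $z$, so such a seed can be replaced by a set containing $z$.

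For (a), give each element its own group, and assign the remaining nodes arbitrarily. A solution then yields a set cover of size at most $b$. Vertex cover in graphs of maximum degree 3 is NP-complete [16]. Its elements are the $c$ edges, and instances with $b<c/3$ are trivially negative.

For (b), use one group. Feige [17] proved it NP-hard to distinguish systems that $b$ sets cover completely from those in which any $b$ sets cover less than a $1-1/e+\epsilon$ fraction.

In both cases the output can be checked in polynomial time. □

## V. FAIR-TLRM Algorithms

### A. Greedy Selection

We treat the reward and the groups alike. Let $g_0,\dots,g_c$ be set functions, each scaled so that its target is 1. Define their *progress* by
$$a_j(S)=-\ln(1-g_j(S)),$$
with $a_j(S)=\infty$ if $g_j(S)\ge1$. For a parameter $K>0$, put
$$\sigma=\frac1{b+2K},\qquad \ell_k=k\sigma-\frac{c+1}{K},\qquad \Psi_k(S)=\sum_{j=0}^c\frac1{a_j(S)-\ell_k}.$$
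Here $1/\infty=0$, and $\Psi_k(S)=\infty$ if some $a_j(S)\le\ell_k$. The barrier $\ell_k$ rises at a constant speed, and the algorithm keeps all objectives above it.

> **Algorithm 1: Balanced-Greedy**
>
> 1. Set $S_0=\emptyset$.
> 2. For $k=1,\dots,b$, choose $v$ minimizing $\Psi_k(S_{k-1}\cup\{v\})$, and set $S_k=S_{k-1}\cup\{v\}$.
> 3. Return $S_b$.

**Lemma 1.** *Let $g_0,\dots,g_c$ be monotone and submodular, with $g_j(\emptyset)=0$. Suppose some $S^o$ with $|S^o|\le b$ has $g_j(S^o)\ge1$ for all $j$. Then $a_j(S_k)\ge k\sigma-c/K$ for all $j$ and $k$.*

*Proof.* We show by induction that $\Psi_k(S_k)\le K$. Each term is then at most $K$, so $a_j(S_k)\ge\ell_k+1/K$, as required. For $k=0$ we have equality.

Let $S=S_{k-1}$. Omit the indices with $a_j(S)=\infty$, since their terms remain zero. Put $d_j=a_j(S)-\ell_k$ and $Q=\sum_j d_j^{-2}$.

*Raising the barrier costs at most $\sigma Q$.* The induction hypothesis says that every $d_j+\sigma$ is positive and $\sum_j1/(d_j+\sigma)\le K$. Hence $d_j+\sigma\ge1/K>2\sigma$, so $d_j>\sigma$. It follows that $1/d_j$ is at most both $2/(d_j+\sigma)$ and $1/(d_j+\sigma)+\sigma/d_j^2$. Summing gives
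$$\Psi_k(S)\le2K\qquad\text{and}\qquad\Psi_k(S)\le K+\sigma Q.\tag{2}$$

*The best seed recovers at least $\sigma Q$.* Adding $v$ raises $a_j$ by some $y_{vj}\in[0,\infty]$. It lowers the $j$-th term of $\Psi_k$ by
$$D_{vj}=\frac1{d_j}-\frac1{d_j+y_{vj}}\ge0.$$
The algorithm achieves the decrease $D=\max_v\sum_jD_{vj}$. By $-\ln(1-x)\ge x$, submodularity and monotonicity,
$$\sum_{v\in S^o}y_{vj}\ge\sum_{v\in S^o}\frac{g_j(S\cup\{v\})-g_j(S)}{1-g_j(S)}\ge1.$$
We claim that
$$\sum_{v\in S^o}D_{vj}\ge\frac1{d_j}\Big(\frac1{d_j}-D\Big).\tag{3}$$
This is immediate if $D\ge1/d_j$. Otherwise $D_{vj}\le D<1/d_j$ for every $v$, so $y_{vj}$ is finite and
$$D_{vj}=\frac{y_{vj}}{d_j}\Big(\frac1{d_j}-D_{vj}\Big)\ge\frac{y_{vj}}{d_j}\Big(\frac1{d_j}-D\Big).$$
Summing over $v\in S^o$ proves (3).

Now sum (3) over $j$ and use (2):
$$bD\ge Q-D\,\Psi_k(S)\ge Q-2KD.$$
Thus $D\ge\sigma Q$, and $\Psi_k(S_k)=\Psi_k(S)-D\le K$. □

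**Lemma 2.** *Under the hypotheses of Lemma 1, let $0<\epsilon<1$, $b\ge8c/\epsilon^2$ and $K=\epsilon b/4$. Then $g_j(S_b)\ge(1-1/e)(1-\epsilon)$ for all $j$.*

*Proof.* We have $b\sigma\ge1-\epsilon/2$ and $c/K\le\epsilon/2$, so $a_j(S_b)\ge1-\epsilon$. By convexity, $e^{\epsilon-1}\le(1-\epsilon)/e+\epsilon$. □

### B. Optimization via Reverse Sampling

**Sample Generation.** To draw a *$j$-sample*, choose a world $X$ and, independently, a root $v\in C_j$ with probability proportional to $w(v)$. If $v\notin A_X$, discard both and try again. Otherwise draw $U$ uniformly from $[0,1)$ and return
$$R=\{u\in V\setminus S_F:\rho_X(u,v)>U\}.$$

A trial is accepted with probability $L_j/w(C_j)$. Given an accepted pair $(X,v)$, a set $S$ meets $R$ with probability $\max_{u\in S}\rho_X(u,v)$. So by (1), a trial is accepted and met by $S$ with probability $f_j(S)/w(C_j)$. Dividing,
$$\Pr[S\cap R\ne\emptyset]=h_j(S).\tag{4}$$

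**Parameters.** Let $0<\epsilon<1-1/e$ and $0<\delta<1$. If $\tau=0$, discard the groups and set $c=0$. Put
$$\beta=1-\frac1e-\epsilon,\qquad\eta=\frac\epsilon6,\qquad\gamma=\beta+2\eta,\qquad\xi=\frac{\delta}{(c+1)n^b},\qquad\Lambda=\frac3{\eta^2}\ln\frac1\xi.$$

> **Algorithm 2: Balanced-RM**
>
> 1. For $j=1,\dots,c$, draw a collection $\mathcal R_j$ of $\lceil(1+\eta)\Lambda/\tau\rceil$ independent $j$-samples. Start with $\mathcal R_0$ empty.
> 2. In rounds $t=1,2,\dots$, do the following.
>    - Add a fresh $0$-sample to $\mathcal R_0$.
>    - For each $j$, let $g_j(S)$ be the number of samples in $\mathcal R_j$ that $S$ meets, divided by $\Lambda$.
>    - If $b\ge8c/\epsilon^2$, obtain $S$ from Algorithm 1 with $K=\epsilon b/4$. Otherwise maximize $\min_jg_j(S)$ over $|S|\le b$ by exhaustive search.
>    - If $g_j(S)\ge\gamma$ for all $j=0,\dots,c$, return $S$.

Each $g_j$ is a coverage function, so it is monotone and submodular. Also $(1-1/e)(1-\epsilon)\ge\gamma$. Lemma 2 therefore gives the following, which is immediate in the exhaustive case.

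> **Stopping property.** If some set of at most $b$ seeds meets at least $\Lambda$ samples in every collection, the current round returns.

The only external result needed for our guarantee is the Chernoff bound [18]. For a binomial variable $Z$ and $\mu,s>0$,

- $\Pr[Z\le\mu-s]\le e^{-s^2/(2\mu)}$ if $\mathbb EZ\ge\mu$;
- $\Pr[Z\ge\mu+s]\le e^{-s^2/(2\mu+s)}$ if $\mathbb EZ\le\mu$.

Take $s=\eta\Lambda$, with $\mu=(1+\eta)\Lambda$ in the first bound and $\mu=(\beta+\eta)\Lambda$ in the second. Both denominators are at most $3\Lambda$, so
$$\mathbb EZ\ge(1+\eta)\Lambda\ \Longrightarrow\ \Pr[Z<\Lambda]\le\xi,\tag{5}$$
$$\mathbb EZ\le(\beta+\eta)\Lambda\ \Longrightarrow\ \Pr[Z\ge\gamma\Lambda]\le\xi.\tag{6}$$

**Theorem 3 (Corrected guarantee).** *Suppose Problem 1 is feasible and $\mathrm{OPT}_\tau>0$. With probability at least $1-\delta$, Algorithm 2 stops by round $\lceil(1+\eta)\Lambda/\mathrm{OPT}_\tau\rceil$ and returns a set $S$ with $|S|\le b$ such that*
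$$h_0(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_\tau,\qquad h_j(S)\ge(1-1/e-\epsilon)\,\tau\quad(j=1,\dots,c).$$

*Proof.* Let $S^o$ be optimal. Set $T_0=\mathrm{OPT}_\tau$ and $T_j=\tau$ for $j\ge1$, and let $N_j=\lceil(1+\eta)\Lambda/T_j\rceil$. Since $T_j\le1$ and $\eta\Lambda\ge2$,
$$(1+\eta)\Lambda\le N_jT_j\le(1+\tfrac32\eta)\Lambda.\tag{7}$$

Imagine all samples drawn in advance. Let $Z_j(S)$ count those among the first $N_j$ $j$-samples that $S$ meets. By (4), it is binomial with mean $N_jh_j(S)$.

Call a set $S$ of at most $b$ seeds *bad for $j$* if $h_j(S)<\beta T_j$. By (7), the mean of $Z_j(S^o)$ is at least $(1+\eta)\Lambda$. For a bad set the mean is at most $\beta(1+\frac32\eta)\Lambda\le(\beta+\eta)\Lambda$, because $\beta<2/3$.

There are at most $n^b$ seed sets, and $S^o$ is not bad for any $j$. By (5), (6) and a union bound, with probability at least $1-(c+1)n^b\xi=1-\delta$,
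$$Z_j(S^o)\ge\Lambda\quad\text{and}\quad Z_j(S)<\gamma\Lambda\qquad\text{for all $j$ and all $S$ bad for $j$.}$$

By the first inequality and the stopping property, the algorithm returns by round $N_0$. Counts only increase as samples are added. So by the second inequality, no set that is bad for some $j$ passes the test in any round up to $N_0$. □

For $\tau=0$, this is the guarantee claimed in [1], with greedy selection for every budget.

**Time Complexity.** We count arithmetic operations on real numbers. The expected number of trials needed for the first $N_j$ samples is $O(\Lambda\,w(V)/f_0(S^o))$ for $j=0$, and $O(\Lambda\,w(C_j)/(\tau L_j))$ for $j\ge1$. Here $\Lambda=O(\epsilon^{-2}(b\log n+\log(1/\delta)))$.

A greedy round uses $O(bn(c+1))$ evaluations of the $g_j$. An exhaustive round examines at most $n^{8c/\epsilon^2}$ sets. Thus, if $b\ge8c/\epsilon^2$ or if $c$ and $\epsilon$ are fixed, the cost of the rounds counted in Theorem 3 is polynomial in the input size, $\Lambda$, and the ratios above.

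Those ratios equal 1 on the instances of Theorem 2. Unless NP = RP, an algorithm of this cost can therefore neither improve the fairness factor beyond $1-1/e$ nor, for fixed $\epsilon$, replace the budget threshold by $o(c)$.

## VI. Trade-off: Fairness and Reward

If $opt$ is supplied, Theorem 3 applies with $\tau=\alpha\cdot opt$. Otherwise we use $\tau=\alpha\cdot opt'$ for a lower estimate $opt'$, much as FWS-RM does. Lowering the target enlarges the feasible region, so the reward guarantee still holds against the FAIR-TLRM optimum. The same algorithm can compute such an estimate.

**Proposition 1.** *Suppose $opt>0$. Run Algorithm 2 with all $c+1$ collections initially empty, adding one sample to each in every round. Let $t$ be the round in which it stops, and put $opt'=\beta\Lambda/t$. With probability at least $1-2\delta$,*
$$\frac{\beta}{1+\epsilon/4}\,opt\le opt'\le opt.$$

*Proof.* A maximin optimal set has $h_j\ge opt$ for every $j$. This includes $j=0$, since $h_0$ is a weighted average of the other $h_j$. By (5) and the stopping property, except with probability $\delta$,
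$$t\le\lceil(1+\eta)\Lambda/opt\rceil\le(1+\epsilon/4)\Lambda/opt.$$

Conversely, every seed set has $h_j\le opt$ for some group $j$. Its expected count in that group after $\lfloor\beta\Lambda/opt\rfloor$ rounds is at most $\beta\Lambda$. By (6) and a union bound, except with probability $\delta$, no set passes the test by then. Hence $t>\beta\Lambda/opt$. □

Now run Algorithm 2 on fresh samples with $\tau=\alpha\cdot opt'$. With probability at least $1-3\delta$, it achieves $1-1/e-\epsilon$ times the FAIR-TLRM optimum for the bounding function. It also gives every group at least $\beta^2\alpha\cdot opt/(1+\epsilon/4)$.

## VII. Conclusion

The guarantee stated for FWS-RM fails in both its sampler and its selection rule. With unbiased samples and a single barrier potential, the factor $1-1/e-\epsilon$ has a short proof, provided that a feasible fairness target is relaxed by the same factor. Selection is greedy when there is no fairness constraint or when $b\ge8c/\epsilon^2$. We do not know whether the additional fairness loss in § VI can be avoided efficiently when the maximin value is unknown.
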